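# A short proof of the error estimate for weighted SVD bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santin bounded the $L_2$-error of interpolation and weighted least-squares approximation in the weighted SVD basis. His setting is that of native space functions of a continuous, strictly positive definite radial kernel on a compact set, with positive cubature weights. We derive his estimate from one chain of inequalities on the Mercer coefficients of the residual, without the Power Function. The argument replaces the tail of the eigenvalue series by its first term and gives the constant $2\sqrt{\lambda_1}$, where $\lambda_1$ is the largest Mercer eigenvalue. On general compact sets the factor $2$ cannot be lowered.

## Introduction

A kernel method recovers a function on $\Omega\subset\mathbb R^n$ from its values on a finite set $X$ by combining translates of a kernel $\Phi(x,y)=\phi(\|x-y\|_2)$. The translates are often a badly conditioned basis, which led Müller, Pazouki and Schaback [2, 3] to study other bases of the same space.

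Building on their work, Santin [5] introduced the *weighted SVD basis* $u_1,\dots,u_N$ (see also the later paper [1]). It discretizes, through a cubature rule, the eigenpairs $(\lambda_j,\varphi_j)$ of the integral operator of $\Phi$. Keeping the first $M\le N$ terms of the interpolant $P_X[f]$ in this basis gives a weighted least-squares approximant $\Lambda_M[f]$.

The analysis in [5] culminates in the following estimate [5, Propositions 3.11 and 3.12], which we regard as its main theorem. Let $\Omega$ be compact, let $\Phi$ be continuous and strictly positive definite, and let the weights be positive with sum $|\Omega|$. Then every $f$ in the native space satisfies

$$
\|f-\Lambda_M[f]\|_{L_2}^2\le\Big(|\Omega|\,\phi(0)-\sum_{j=1}^M\lambda_j+C\sum_{j=1}^M\|u_j-\varphi_j\|_{L_2}\Big)\|f\|_\Phi^2, \tag{A}
$$

where $C$ depends on the kernel, the domain and the cubature rule. The case $M=N$ is interpolation.

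The original proof computes the worst-case error at each point (the Power Function), integrates its square, and then compares each $\|u_j\|_{L_2}^2$ with $\lambda_j$. We replace these three stages by a single step, which uses only that the $u_j$ have unit norm and are orthogonal to the residual. Under the same assumptions it gives

$$
\|f-\Lambda_M[f]\|_{L_2}^2\le\Big(\lambda_{M+1}+2\sum_{j=1}^M\sqrt{\lambda_j}\,\|u_j-\varphi_j\|_{L_2}\Big)\|f\|_\Phi^2, \tag{B}
$$

and (B) implies (A) with $C=2\sqrt{\lambda_1}$.

Section 1 fixes the setting. Section 2 contains the new step. Section 3 applies it to the weighted SVD basis, whose properties are proved from the definition, so that no result of [5] is used. Section 4 compares the proof with earlier arguments and corrects a slip in the value of $C$ printed in [5]. Section 5 concludes.

## 1. Radial basis functions

This section collects standard facts; see [10] for background. Throughout, $\Omega\subset\mathbb R^n$ is compact with Lebesgue measure $|\Omega|>0$, and $\Phi(x,y)=\phi(\|x-y\|_2)$ is continuous and strictly positive definite. We write $L_2=L_2(\Omega)$.

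### 1.1 Native space

The native space $\mathcal N_\Phi(\Omega)$ is the Hilbert space of continuous functions on $\Omega$ in which the translates $k_x=\Phi(\cdot,x)$ satisfy $f(x)=(f,k_x)_\Phi$. In particular $\|k_x\|_\Phi^2=\phi(0)$. For any $\Phi$-orthonormal system $\{v_j\}$, Bessel's inequality applied to $k_x$ gives

$$
\sum_j v_j(x)^2\le\phi(0),\qquad\text{hence}\qquad\sum_j\|v_j\|_{L_2}^2\le|\Omega|\,\phi(0). \tag{1.1}
$$

### 1.2 The integral operator and its eigenbasis

By (1.1), the embedding $J:\mathcal N_\Phi(\Omega)\to L_2$ is Hilbert–Schmidt. Thus $T_\Phi=J^*J$, that is,

$$
T_\Phi[g](x)=\int_\Omega\Phi(x,y)g(y)\,dy,
$$

is compact, self-adjoint and nonnegative on $\mathcal N_\Phi(\Omega)$. The spectral theorem provides $\lambda_1\ge\lambda_2\ge\dots>0$ and a $\Phi$-orthonormal system $\{\varphi_j\}$ with

$$
T_\Phi[g]=\sum_j\lambda_j(g,\varphi_j)_\Phi\,\varphi_j.
$$

The sequence is infinite, because the translates centered in the support of Lebesgue measure on $\Omega$ are linearly independent in $L_2$. We fix any such system.

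Since $(g,h)_{L_2}=(g,T_\Phi[h])_\Phi$, every $g\in\mathcal N_\Phi(\Omega)$ satisfies

$$
(g,\varphi_j)_{L_2}=\lambda_j(g,\varphi_j)_\Phi,\qquad\|g\|_{L_2}^2=\sum_j\lambda_j(g,\varphi_j)_\Phi^2. \tag{1.2}
$$

In particular $\|\varphi_j\|_{L_2}^2=\lambda_j$, and (1.1) for $\varphi_1,\dots,\varphi_{M+1}$ reads

$$
\lambda_{M+1}\le|\Omega|\,\phi(0)-\sum_{j=1}^M\lambda_j. \tag{1.3}
$$

## 2. General bases

The following inequality carries the whole error analysis. It involves no data sites or weights, and the functions $u_j$ need not be mutually orthogonal.

**Theorem 2.1 (Residual bound).** *Let $u_1,\dots,u_M\in\mathcal N_\Phi(\Omega)$ have unit $\Phi$-norm, and let $e\in\mathcal N_\Phi(\Omega)$ be $\Phi$-orthogonal to each of them. Then*

$$
\|e\|_{L_2}^2\le\Big(\lambda_{M+1}+2\sum_{j=1}^M\sqrt{\lambda_j}\,\|u_j-\varphi_j\|_{L_2}\Big)\|e\|_\Phi^2 .
$$

**Proof.** We may assume $\|e\|_\Phi=1$. In the series $\|e\|_{L_2}^2=\sum_j\lambda_j(e,\varphi_j)_\Phi^2$, the terms with $j>M$ add up to at most $\lambda_{M+1}$, by Bessel's inequality.

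For $j\le M$ put $d_j=\varphi_j-u_j$, so that $\|d_j\|_\Phi^2=2-2(u_j,\varphi_j)_\Phi=2(d_j,\varphi_j)_\Phi$. Orthogonality, Cauchy–Schwarz and (1.2) give

$$
\lambda_j(e,\varphi_j)_\Phi^2=\lambda_j(e,d_j)_\Phi^2\le\lambda_j\|d_j\|_\Phi^2=2(d_j,\varphi_j)_{L_2}\le2\sqrt{\lambda_j}\,\|d_j\|_{L_2}.\qquad\square
$$

**Remark 2.1.** Equality holds for $u_j=\varphi_j$ and $e=\varphi_{M+1}$.

## 3. Weighted SVD bases

To apply Theorem 2.1 we need that the basis is $\Phi$-orthonormal and that $\Lambda_M$ is a $\Phi$-orthogonal projection. The propositions below recover these facts, along with the other properties of the basis established in [5]. We obtain them from the singular value decomposition of the sampling map, a device familiar from kernel principal component analysis [4, 8].

### 3.1 Definition and basic properties

Let $X=\{x_1,\dots,x_N\}\subset\Omega$ consist of distinct points, with weights $w_i>0$ such that $\sum_iw_i=|\Omega|$. Set $A=(\Phi(x_i,x_h))_{i,h}$, $W=\operatorname{diag}(w_i)$ and $\mathcal N_\Phi(X)=\operatorname{span}\{k_{x_i}\}$. The sampling map and the discrete product are

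$$
Sf=\big(\sqrt{w_i}\,f(x_i)\big)_{i=1}^N,\qquad(f,g)_w=(Sf)^TSg=\sum_{i=1}^Nw_if(x_i)g(x_i).
$$

**Definition 3.1 (Weighted SVD basis, [5]).** Let $q_1,\dots,q_N$ be orthonormal eigenvectors of the positive definite matrix $A_W=\sqrt W A\sqrt W$, with eigenvalues $\sigma_j^2$, where $\sigma_1\ge\dots\ge\sigma_N>0$. The weighted SVD basis consists of the functions

$$
u_j=\frac1{\sigma_j}\sum_{i=1}^N\sqrt{w_i}\,q_j(i)\,k_{x_i},\qquad 1\le j\le N.
$$

Sampling this formula, and pairing it with $f\in\mathcal N_\Phi(\Omega)$, we get

$$
Su_j=\sigma_j^{-1}A_Wq_j=\sigma_jq_j,\qquad\sigma_j(f,u_j)_\Phi=q_j^TSf. \tag{3.1}
$$

**Proposition 3.1 (Properties of the basis).** *Every $f\in\mathcal N_\Phi(\Omega)$ satisfies*

$$
(f,u_j)_w=\sigma_j^2(f,u_j)_\Phi,\qquad\|f\|_w^2=\sum_{j=1}^N\sigma_j^2(f,u_j)_\Phi^2. \tag{3.2}
$$

*Moreover:*

1. *the $u_j$ are orthogonal for $(\cdot,\cdot)_w$, and $\|u_j\|_w^2=\sigma_j^2$;*
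2. *they form a $\Phi$-orthonormal basis of $\mathcal N_\Phi(X)$;*
3. *$\sigma_j^2u_j(x)=\sum_iw_i\Phi(x,x_i)u_j(x_i)$ for all $x\in\Omega$;*
4. *$\sum_j\sigma_j^2=|\Omega|\,\phi(0)$.*

**Proof.** By (3.1), the coordinates of $Sf$ in the orthonormal basis $\{q_j\}$ are $\sigma_j(f,u_j)_\Phi$, and $Su_j=\sigma_jq_j$. This gives (3.2) and item 1. Items 2 and 3 follow from the first identity in (3.2), with $f=u_i$ and $f=k_x$ respectively. Both sides of item 4 equal the trace of $A_W$. $\square$

### 3.2 Interpolation and approximation

The interpolant $P_X[f]$ is the unique element of $\mathcal N_\Phi(X)$ that agrees with $f$ on $X$. For $1\le M\le N$, the approximant $\Lambda_M[f]$ is the minimizer of $\|f-g\|_w$ over $g\in\operatorname{span}\{u_1,\dots,u_M\}$.

**Proposition 3.2 (Truncation).** *For $f\in\mathcal N_\Phi(\Omega)$,*

$$
\Lambda_M[f]=\sum_{j=1}^M(f,u_j)_\Phi\,u_j,\qquad\Lambda_N[f]=P_X[f].
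$$

*If $M<N$, then $\|f-\Lambda_M[f]\|_w\le\sigma_{M+1}\|f\|_\Phi$.*

**Proof.** By (3.2) and orthonormality,

$$
\Big\|f-\sum_{j=1}^Mc_ju_j\Big\|_w^2=\sum_{j=1}^M\sigma_j^2\big((f,u_j)_\Phi-c_j\big)^2+\sum_{j=M+1}^N\sigma_j^2(f,u_j)_\Phi^2 .
$$

The only minimizer is $c_j=(f,u_j)_\Phi$. If $M=N$ the minimum is $0$, which is the interpolation condition. Otherwise it is at most $\sigma_{M+1}^2\|f\|_\Phi^2$. $\square$

### 3.3 Error bounds

**Theorem 3.3 ($L_2$-error).** *Let $\Omega$ and $\Phi$ be as in Section 1, let $\{u_j\}_{j=1}^N$ be a weighted SVD basis, and let $1\le M\le N$. Then every $f\in\mathcal N_\Phi(\Omega)$ satisfies (B), and satisfies (A) with $C=2\sqrt{\lambda_1}$. In both estimates $\|f\|_\Phi$ may be replaced by $\|f-\Lambda_M[f]\|_\Phi$.*

**Proof.** By Propositions 3.1 and 3.2, the residual $e=f-\Lambda_M[f]$ is $\Phi$-orthogonal to the unit vectors $u_1,\dots,u_M$, and $\|e\|_\Phi\le\|f\|_\Phi$. Theorem 2.1 gives (B). Then (A) follows from (1.3) and $\lambda_j\le\lambda_1$. $\square$

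This completes the proof of the main theorem. The pointwise and completeness statements of [5] were not needed, and we record their standard derivations separately.

**Remark 3.1 (Stability and pointwise error).** Since $\Lambda_M$ is an orthogonal projection, the functionals $f\mapsto\Lambda_M[f](x)$ and $f\mapsto f(x)-\Lambda_M[f](x)$ are represented by $\Lambda_M[k_x]=\sum_{j\le M}u_j(x)u_j$ and by $k_x-\Lambda_M[k_x]$. Their squared norms are therefore

$$
\sum_{j=1}^Mu_j(x)^2\qquad\text{and}\qquad\phi(0)-\sum_{j=1}^Mu_j(x)^2.
$$

In particular $|\Lambda_M[f](x)|\le\sqrt{\phi(0)}\,\|f\|_\Phi$.

**Remark 3.2 (Completeness).** By (3.2), a function that is $\Phi$-orthogonal to all the $u_j$ vanishes on $X$. If a family of data sets has dense union in $\Omega$, continuity shows that only the zero function is orthogonal to all the associated bases.

## 4. Comparison with earlier results

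We first compare the arguments and then the constants. All statements about [5] refer to the arXiv text.

### 4.1 Comparison with the Power Function approach

The proof in [5] bounds the error through the integral of the squared Power Function. Santin and Schaback [6, Theorem 9] later expanded this integral in the eigenbasis, and showed that its minimum over subspaces of dimension $M$ is $\sum_{j>M}\lambda_j$.

The result closest in form to Theorem 2.1 that we know is due to Schreiber [9, Corollary 3]. For interpolation on $N\ge M$ points, she splits that expansion at the index $M$ and bounds the integral by

$$
\sum_{j>M}\lambda_j+\lambda_1\sum_{j\le M}\|\varphi_j-P_X[\varphi_j]\|_\Phi^2 .
$$

We use the same classical splitting, but apply it to the residual itself. No pointwise error functional is then required, and the tail costs only $\lambda_{M+1}$. The integrated Power Function cannot yield Theorem 2.1: for $u_j=\varphi_j$ it gives the whole tail $\sum_{j>M}\lambda_j$.

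The other ingredient is the identity

$$
\lambda_j\|\varphi_j-u_j\|_\Phi^2=2(\varphi_j-u_j,\varphi_j)_{L_2},
$$

which turns native space distances into the $L_2$-distances that appear in (A). It is a variant of Schaback's doubling argument [7] for functions in the range of $T_\Phi$. There the orthogonality of the interpolation error is used, and here the equality $\|u_j\|_\Phi=\|\varphi_j\|_\Phi$ takes its place.

### 4.2 Comparison of the constants

Put $\delta=\max_{j\le N}\|u_j-\varphi_j\|_{L_2}$. The statement of (A) in [5] leaves $C$ unspecified, and its proof ends with the value $\sqrt{\lambda_1}+3\delta$. A factor $2$ is lost there when the triangle inequality is applied to $2\|u_j\|_{L_2}$. The computation actually yields $2\sqrt{\lambda_1}+3\delta$, and Theorem 3.3 removes the term $3\delta$ from this value.

No argument can recover the printed value, as the case $a=1$, $b=3$ of the next result shows.

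**Proposition 4.1 (The factor 2).** *Let $0\le a<2$ and $b\ge0$. For the Gaussian kernel on a suitable union of two compact intervals, with $M=N=1$ and $\varphi_1(0)\ge0$, estimate (A) fails for $C=a\sqrt{\lambda_1}+b\delta$.*

**Proof.** Let $\Phi(x,y)=e^{-(x-y)^2}$. Choose $t>0$ so small that $c=e^{-t^2}$ satisfies

$$
1+c>a+b(1-c). \tag{4.1}
$$

For $0<\eta<t$ take $\Omega=[0,\eta]\cup[t,t+\eta^2]$, $X=\{t\}$, $w_1=|\Omega|$ and $q_1=1$. Then $u_1=k_t$.

Every $g\in\mathcal N_\Phi(\Omega)$ satisfies

$$
|g(x)-g(0)|^2\le\|k_x-k_0\|_\Phi^2\,\|g\|_\Phi^2\le2\min(x^2,1)\,\|g\|_\Phi^2.
$$

Averaging over $\Omega$ and using the triangle inequality, we obtain

$$
\Big|\,|\Omega|^{-1/2}\|g\|_{L_2}-|g(0)|\,\Big|\le\sqrt{2\eta^2+2\eta}\;\|g\|_\Phi. \tag{4.2}
$$

Now let $\eta\to0$. On the unit sphere of $\mathcal N_\Phi(\Omega)$, the maximum of $\|g\|_{L_2}$ is $\sqrt{\lambda_1}$ and that of $|g(0)|$ is $1$. Hence $\lambda_1/|\Omega|\to1$. Applying (4.2) to $\varphi_1$ gives $\varphi_1(0)\to1$. Applying it to $\varphi_1-u_1$, whose $\Phi$-norm is at most $2$, gives $|\Omega|^{-1/2}\delta\to1-c$.

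The function $f=(k_0-ck_t)/\sqrt{1-c^2}$ has $\|f\|_\Phi=1$ and $f(t)=0$, so $\Lambda_1[f]=0$. By (4.2), $\|f\|_{L_2}^2/|\Omega|\to f(0)^2=1-c^2$. If (A) held for all small $\eta$, dividing it by $|\Omega|$ and passing to the limit would give

$$
1-c^2\le\big(a+b(1-c)\big)(1-c),
$$

which contradicts (4.1). $\square$

## 5. Conclusions and further work

The error estimate for weighted SVD bases follows from the normalization of the basis and the orthogonality of the residual. The cubature rule and the singular value decomposition serve only to secure these two facts, so the same bound holds for the $\Phi$-orthogonal projection onto the span of any finite $\Phi$-orthonormal system.

Like (A), estimate (B) becomes a convergence rate only once the distances $\|u_j-\varphi_j\|_{L_2}$ are controlled for a given cubature rule, a question we have not addressed. The weights $\sqrt{\lambda_j}$ may help with it, since they reduce the contribution of the eigenfunctions of high index.
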